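\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathit{id}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Uncertainty principles and extremal frame representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyubarskii and Vershynin proved that if a tight frame of $N$ vectors
obeys an uncertainty principle, then every unit vector can be expanded
in it with coefficients $O(1/\sqrt{N})$. We prove this theorem, with a
smaller constant, by one extremal choice: among the expansions with
bounded Euclidean norm, take one whose largest coefficient is least.
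Many coefficients must then tie for the largest, so all are small.
The proof uses no truncation, iteration or duality. A separate short
argument recovers the fast computation of such expansions.
\end{abstract}

\begin{IEEEkeywords}
Kashin's representations, tight frames, erasures, uncertainty principles
\end{IEEEkeywords}

\section{Introduction}

A redundant system $(u_i)_{i=1}^N$ in $\CC^n$ offers many ways to write
a vector as $x=\sum_i a_iu_i$. If the coefficients are to be quantized,
or sent over an unreliable channel, it pays to make all of them small.
Expansions with $|a_i|\le K\|x\|_2/\sqrt N$ are named after Kashin
\cite{K}, and $K$ is called their level. They are used in wireless
communication \cite{SL}, distributed learning \cite{SSR} and the
compression of language models \cite{MCR}.

The main theorem of Lyubarskii and Vershynin \cite[Theorem~3.5]{LV}
says when such expansions exist. If a tight frame obeys the uncertainty
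principle with parameters $\eta,\delta$, then every vector has an
expansion of level
\begin{equation}\label{LV level}
 (1-\eta)^{-1}\delta^{-1/2}.
\end{equation}

We know of two earlier routes to this theorem, both fairly short.
The original one introduces a truncation operator, proves that it
leaves a small residual, iterates on the residuals at decreasing
heights, and sums the resulting series. The other proves a comparison
of the $\ell_1$ and $\ell_2$ norms of frame coefficients, and then
returns to expansions through the separation theorem or Lagrange
duality; see \cite{GLR, SGYB}.

In the present paper we select the expansion directly. The argument
consists of two observations:

(a) any $\delta N$ prescribed coefficients can be made zero while the
Euclidean norm of the coefficients stays within a fixed bound $R$;

(b) therefore, if $\max_i|a_i|$ is minimized subject to this bound, the
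maximum is attained more than $\delta N$ times, and so it is at most
$R/\sqrt{\delta N}$.

The first is the least squares formula, and the second takes one convex
combination. Together they give \eqref{LV level} with $1-\eta$
replaced by the larger number $\sqrt{1-\eta^2}$.

Section~\ref{s: definitions} contains the definitions.
Section~\ref{s: existence} gives the complete proof of the theorem.
Section~\ref{s: computing}, on which that proof does not depend,
treats fast computation. A closing remark compares the arguments with
earlier work.

\section{Kashin's representations and uncertainty}
\label{s: definitions}

\subsection{Representations in a frame}

Given $(u_i)_{i=1}^N\subset\CC^n$, let $U$ be the $n\times N$ matrix
with these columns. A {\em representation} of $x\in\CC^n$ is a vector
$a\in\CC^N$ with $Ua=x$. It is a {\em Kashin's representation of level
$K$} if
$$
 \|a\|_\infty=\max_i|a_i|\le\frac{K}{\sqrt N}\,\|x\|_2 .
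$$
With the normalization of \cite{LV}, the system is a {\em tight frame}
if $\|U^*x\|_2=\|x\|_2$ for all $x$, that is, if $UU^*=\id$.

\subsection{The uncertainty principle}

\begin{definition}[UP, \cite{LV}]
Let $\eta,\delta\in(0,1)$. The system $(u_i)_{i=1}^N$ obeys the
uncertainty principle with parameters $\eta,\delta$ if
$\|Ua\|_2\le\eta\|a\|_2$ whenever $|\supp(a)|\le\delta N$.
\end{definition}

For $\Omega\subseteq\{1,\ldots,N\}$, let $U_\Omega$ be the $n\times N$
matrix obtained from $U$ by setting the columns outside $\Omega$ to
zero. In terms of the operator norm, the definition reads
\begin{equation}\label{UP}
 \|U_\Omega\|\le\eta\quad\text{whenever }|\Omega|\le\delta N .
\end{equation}
The number $\delta N$ need not be an integer.

\section{Finding Kashin's representations}

\subsection{Extremal representations are Kashin's representations}
\label{s: existence}

A bound on the Euclidean norm of a vector says much about its largest
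coordinate if many coordinates tie for the largest. We force such a tie
by pushing the largest coordinates down as far as the Euclidean bound
allows.

\begin{theorem}[Existence]\label{main}
Suppose that a tight frame $(u_i)_{i=1}^N$ in $\CC^n$ obeys the
uncertainty principle with parameters $\eta,\delta$. Then every
$x\in\CC^n$ has a Kashin's representation of level
$$
 K=(1-\eta^2)^{-1/2}\delta^{-1/2}\le(1-\eta)^{-1}\delta^{-1/2}.
$$
\end{theorem}

We may assume $x\ne0$. Call a representation $a$ of $x$ {\em short} if
$$
 \|a\|_2\le R:=\|x\|_2/\sqrt{1-\eta^2}.
$$

\begin{lemma}[Erasure]\label{erasure}
If $|\Omega|\le\delta N$, then some short representation of $x$
vanishes on $\Omega$.
\end{lemma}

\begin{proof}
Let $V=U_{\Omega^c}$. By \eqref{UP}, all eigenvalues of the Hermitian
matrix $S=VV^*=\id-U_\Omega U_\Omega^*$ are at least $1-\eta^2$.
The vector $b=V^*S^{-1}x$ vanishes on $\Omega$, and
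\[
 Ub=Vb=x,\qquad \|b\|_2^2=\langle S^{-1}x,x\rangle\le R^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The short representations form a compact convex set, which is nonempty
by the lemma. Choose $a$ in this set with the least $M=\|a\|_\infty$,
and let
$$
 \Omega=\{i:\ |a_i|=M\}.
$$
Suppose $|\Omega|\le\delta N$, and take a short representation $b$ that
vanishes on $\Omega$. For small $t>0$, the coordinates of the short
representation $(1-t)a+tb$ have modulus $(1-t)M<M$ on $\Omega$, and
still have modulus less than $M$ off $\Omega$. This contradicts the
choice of $a$. Hence $|\Omega|>\delta N$, and
$$
 \delta N M^2\le\|a\|_2^2\le R^2 .
$$
Thus $M\le R/\sqrt{\delta N}=K\|x\|_2/\sqrt N$.
\end{proof}

\begin{remark}[Frames that are not tight]
Tightness served only to bound the eigenvalues of
$S=UU^*-U_\Omega U_\Omega^*$ from below. If we assume instead that
$UU^*\ge A\cdot\id$ for some $A>\eta^2$, the same proof gives the level
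$(A-\eta^2)^{-1/2}\delta^{-1/2}$.

An $\varepsilon$-tight frame in the sense of \cite{LV} has
$A=(1-\varepsilon)^2$. If
$\eta'=\sqrt{1+\varepsilon}\,\eta+\varepsilon<1$, then
$$
 A-\eta^2\ge(1-\varepsilon-\eta)^2\ge(1-\eta')^2 .
$$
So the level is at most $(1-\eta')^{-1}\delta^{-1/2}$, which gives the
existence assertion of \cite[Theorem~3.9]{LV} as well.
\end{remark}

In the examples of low redundancy in \cite{LV}, $\eta$ is close to $1$
and $\delta$ is small. In this range, little can be gained over
Theorem~\ref{main} from the uncertainty principle alone.

\begin{observation}[Sharpness]
Let $\eta^2\ge1/2$ and $\delta<1/2$. Then the level $K$ in
Theorem~\ref{main} cannot be replaced by a number smaller than $K/2$
that depends only on $\eta$ and $\delta$.
\end{observation}

\begin{proof}
Let $n=1$, $\gamma=1-\eta^2$ and $k=\lfloor\delta N\rfloor\ge1$.
Consider the tight frame with one entry $\sqrt{1-2\gamma}$, with $2k$
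entries $\sqrt{\gamma/k}$, and with all other entries zero. A set of at
most $k$ indices misses at least $k$ of those $2k$ entries, whose
squares add up to at least $\gamma$. So \eqref{UP} holds. Every
representation of $x=1$ satisfies
$$
 1\le\|a\|_\infty\sum_i|u_i|
  \le\|a\|_\infty\big(1+2\sqrt{\gamma\delta N}\big).
$$
Its level is therefore at least
$\sqrt N/(1+2\sqrt{\gamma\delta N})$, which tends to $K/2$ as
$N\to\infty$.
\end{proof}

\subsection{Computing Kashin's representations}
\label{s: computing}

The original proof has a by-product: in $r$ iterations it finds
coefficients of level \eqref{LV level} that reproduce $x$ with error at
most $\eta^r\|x\|_2$. Our proof yields a convex program instead. To
recover the fast computation too, we apply the counting idea of
\cite[Lemma~3.6]{LV} to the classical method of alternating
projections. Let $t_M$ denote truncation at height $M$. It replaces
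each coordinate $z_i$ with $|z_i|>M$ by $Mz_i/|z_i|$ and keeps the
others.

\medskip
\noindent\textsc{Algorithm with a fixed truncation height}

\noindent{\bf Input:} A frame as in Theorem~\ref{main}, its parameters
$\eta,\delta$, a vector $x\in\CC^n$, and an integer $r\ge0$.

\noindent{\bf Output:} A vector $a\in\CC^N$ with $\|a\|_\infty\le M$,
where
$$
 M=\frac{K'}{\sqrt N}\|x\|_2,\qquad K'=(1-\eta^2)^{-1}\delta^{-1/2}.
$$
Start from $a=0$ and perform $r$ times the two updates
$$
 z\leftarrow a+U^*(x-Ua),\qquad a\leftarrow t_M(z).
$$

The level $K'$ lies between $K$ and \eqref{LV level}.

\begin{theorem}[Convergence]\label{algorithm}
The output satisfies $\|x-Ua\|_2\le\eta^{2r}\|x\|_2$.
\end{theorem}

\begin{proof}
Assume $\|x\|_2=1$ and put $q=\eta^2$. We show by induction that after
$k$ iterations the vectors $a$ and $y=x-Ua$ satisfy
$$
 \|a\|_2\le\sum_{0\le j<k}q^j,\qquad \|y\|_2\le q^k .
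$$
This holds for $k=0$. In the next iteration $z=a+U^*y$, so
$$
 \|t_M(z)\|_2\le\|z\|_2\le\sum_{0\le j\le k}q^j\le M\sqrt{\delta N}.
$$
This gives the first bound for $k+1$. It also shows that
$\Omega=\{i:|z_i|>M\}$ has at most $\delta N$ elements. The vector
$w=z-t_M(z)$ is supported on $\Omega$, and there
$$
 |w_i|=|z_i|-M\le|z_i-a_i|=|(U^*y)_i| .
$$
Since $Uz=x$, the new residual is $Uw$. Two applications of \eqref{UP}
give
\[
 \|Uw\|_2\le\eta\|w\|_2\le\eta\|U_\Omega^*y\|_2
 \le\eta^2\|y\|_2\le q^{k+1}. \qedhere
\]
\end{proof}

\begin{remark}[Exact representations]
If $a$ is the output, then $a+U^*(x-Ua)$ represents $x$ exactly, and
its coordinates are bounded by $M+\eta^{2r}\|x\|_2$. Its level is at
most $K'+1$ once $\eta^{2r}\le N^{-1/2}$. For fixed $\eta$ this takes
$O(\log N)$ multiplications by $U$ and $U^*$.
\end{remark}

\begin{remark}[History]
Lyubarskii and Vershynin trace the idea of their theorem to Gluskin and
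Talagrand. The shortest form of the dual route known to us goes through
a lemma of Guruswami, Lee and Razborov \cite[Lemma~2.11]{GLR}, stated
over the reals. Like Lemma~\ref{erasure}, it starts from the lower
bound $1-\eta^2$ for the frame with $\delta N$ vectors removed. One
then sorts the coordinates of $U^*y$, bounds those beyond the first
$\delta N$, interpolates to get a lower bound on $\|U^*y\|_1$,
identifies this norm with the support function of the image of the
cube, and applies the separation theorem. In our proof, the least
squares formula and one convex combination replace these steps.

That route gives the level $K'$, and a sharper estimate of the small
coordinates would give $K$. So our contribution is the argument rather
than the constant. Studer, Goldstein, Yin and Baraniuk
\cite[Theorem~6]{SGYB} used Lagrange duality to obtain, for tight
frames, the level $\eta(1-\eta)^{-1}\delta^{-1/2}$. This is better than
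$K$ for small $\eta$ and worse for $\eta$ near $1$.

The ingredients of our proof have precedents. Lemma~\ref{erasure} is
the standard stability of a frame under erasures; compare
\cite{DS, FM}. Perturbing a minimizer where its maximum is attained is
a classical device of Chebyshev approximation, as in Kolmogorov's
criterion \cite{Ko}. That solutions of least $\ell_\infty$ norm tend to
have many coordinates of maximal modulus was noticed by Cadzow \cite{C}
and Fuchs \cite{F}.

The closest earlier argument is \cite[Lemma~2 and Theorem~3]{SGYB}. If
every $n$ frame vectors are linearly independent, then a representation
of least $\ell_\infty$ norm has at least $N-n+1$ coordinates of maximal
modulus, so $\sqrt{N-n+1}\,\|a\|_\infty\le\|a\|_2$. This alone does not
bound the level, because it leaves $\|a\|_2$ uncontrolled. Adding a
Euclidean constraint to the minimization was suggested in \cite{SL} as
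a way to limit transmitted power. The step we have not seen elsewhere
is to impose that constraint at the radius supplied by
Lemma~\ref{erasure}, where it controls $\|a\|_2$ and still forces many
coordinates to tie.

Alternating projections are well established in peak power reduction
\cite{GP, TS}, and Ilic and Strohmer \cite{IS} derived convergence
rates for a related iteration from an uncertainty principle.
Theorem~\ref{algorithm} should be viewed as a variant of the analysis
in \cite{LV}. The simplification offered here is the proof of
Theorem~\ref{main}.
\end{remark}

\end{document}
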